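\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pcs}{\operatorname{pcs}}
\newcommand{\sit}{\operatorname{sit}}
\newcommand{\rnk}{\operatorname{rnk}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Max}{\textsc{White}}
\newcommand{\Min}{\textsc{Black}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Number of Linear Pieces of Parametrized Mean Payoff Stochastic Games with Perfect Information and Few Random Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-person zero-sum stochastic mean payoff games with perfect information (BWR-games) with $n$ positions, $k$ of them random, in which the payoffs at $t$ terminals are free parameters. Boros, Elbassioni, Gurvich and Makino showed that for $k=0$ and $t=1$ the value of each position has at most three linear pieces. We ask how many linear pieces the value vector can have when $k\ge1$, and how many pairs of strategies are needed to solve the game for all parameter values.

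For $t=1$, both numbers are at most $n\,k!\,2^{O(k)}$. They can reach $n\,k!/3^{k+1}$ if $n$ exceeds a fixed polynomial in $k$ and the probabilities are unrestricted, and $(k/2)!$, for even $k$, in games of bit size polynomial in $k$. For fixed $k\ge1$ and $t\ge2$, the maximum of either number is $\Theta(n^{k+t-1})$. The factorial bound comes from a derived subdivision of a simplex in which one line meets at least $k!/3^k$ of the $k!$ simplices.

For stopping terminal payoff games, we decide whether one position is ever better than another in time $k^{O(k)}\poly(|\cG|)$ if $t=1$, and $|\cG|^{O(k)}$ if $t=2$, where $|\cG|$ is the input length. Under the Exponential Time Hypothesis, neither exponent can be improved to $o(k)$.
\end{abstract}

\section{Introduction}

\subsection{Basic concepts}

A \emph{BWR-game} $\cG=(G,p,r)$ is played by moving a token along the arcs of a finite digraph $G=(V,E)$ without sinks. The positions are divided into black, white and random ones, $V=V_B\cup V_W\cup V_R$. The next arc is chosen by \Min\ in $V_B$, by \Max\ in $V_W$, and according to the probabilities $p$ in $V_R$. Each arc $e$ carries a local reward $r(e)$. \Max\ maximizes, and \Min\ minimizes, the limiting average of the expected rewards. Probabilities and rewards are rational, and we write $n=|V|$ and $k=|V_R|$.

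A (pure stationary) \emph{strategy} selects one outgoing arc at each position of a player, and a pair $s=(s_W,s_B)$ of strategies is a \emph{situation}. Every BWR-game has a \emph{uniformly optimal} situation, that is, one which is a saddle point from all initial positions \cite{Gil57,LL69}. Its payoff from $v$ is the \emph{value} of $v$. Positions of equal value form an \emph{ergodic class}. We call the list of ergodic classes, sorted by value, the \emph{ranking} of the game.

A \emph{terminal} is a deterministic position whose only outgoing arc is a loop; the reward on the loop is its \emph{payoff}. A \emph{stopping game} is a BWR-game in which all other rewards are zero and every situation leads from every position to a terminal with probability $1$. In a \emph{parametrized game}, the payoffs of $t$ terminals $w_1,\dots,w_t$ are real variables $x=(x_1,\dots,x_t)$. We denote its value vector by $\mu_x\in\RR^V$.

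\medskip

BWR-games were introduced in \cite{GKK88}; those with $k=0$ are called BW-games. Gimbert and Horn \cite{GH08} solved simple stochastic games by trying the $k!$ orders of the random positions. Auger, Coucheney and Strozecki \cite{ACS19} reduced the factor $k!$ to $2^{O(k)}$ in expectation, for arbitrary probabilities. For general BWR-games with fixed $k$, Boros, Elbassioni, Gurvich and Makino \cite{BEGM15} gave a pseudo-polynomial algorithm, whose bounds were improved in \cite{AGKS22}. Recently, Lu, Xiao and Fang \cite{LXF26} obtained a strongly polynomial algorithm for fixed $k$, and \cite{Ope26} found the positions of nonnegative value in quasi-polynomial time for unrestricted $k$.

Parametrized games are the main tool of \cite{BEGM15} for the non-ergodic case, and terminals of unknown payoff are used again in \cite{LXF26}. Two facts about the case $t=1$ are proved in \cite{BEGM15}. First, in a BW-game the value of each position is $x$ clipped to an interval \cite[Corollary~1]{BEGM15}. Second, in a BWR-game the parameters for which all positions have the same value form an interval, and one situation is optimal between any two of them \cite[Lemmas~12 and~13]{BEGM15}. The rest of the function $x\mapsto\mu_x$ is not described there. Instead, the algorithm guesses the order of the random positions and an interval for each of their values, which gives $k^{O(k)}n^{O(k)}$ guesses.

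The closest lower bounds known to us concern Markov decision processes. Building on parametric shortest paths \cite{Car83}, Etessami, Kwiatkowska, Vardi and Yannakakis \cite[Theorem~2.1]{EKVY08} showed that the Pareto curve of two reachability objectives can have $n^{\Omega(\log n)}$ vertices. This gives as many linear pieces for $t=1$. For an exponential lower bound on a related measure, see \cite{SLC26}. We know of no earlier lower bound that is superexponential in $k$. Note that if every move of a player leads to a random position of its own, then there are at most $2^k$ situations altogether.

\subsection{Main results}

How complicated can the whole function $x\mapsto\mu_x$ be when there are few random positions? We measure this in three ways:
\begin{itemize}
\item $\pcs(\cG)$, the number of \emph{pieces}, is the least number of affine maps $\RR^t\to\RR^V$ such that at every $x$ one of them equals $\mu_x$;
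\item $\sit(\cG)$ is the least number of situations such that at every $x$ one of them is uniformly optimal;
\item $\rnk(\cG)$ is the number of rankings that occur as $x$ ranges over $\RR^t$.
\end{itemize}
We show in Lemma~\ref{l-rank} that $\pcs(\cG)\le\sit(\cG)\le\rnk(\cG)$. We bound the last number from above and the first from below, so our results apply to all three.

\begin{theorem}\label{t-one}
Let $t=1$ and $k\ge1$.
\begin{itemize}
\item[(i)] Every parametrized BWR-game satisfies $\rnk(\cG)\le n\,k!\,2^{O(k)}$.
\item[(ii)] There is an absolute constant $c$ such that, for all $n\ge(2k)^c$, some stopping game with at most $n$ positions, $k$ of them random, has $\pcs(\cG)\ge n\,k!/3^{k+1}$.
\item[(iii)] For even $k$, one can construct in time $\poly(k)$ a stopping game with $k$ random positions and only three terminals, with payoffs $0$, $1$ and $x$, such that $\pcs(\cG)\ge(k/2)!$.
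\end{itemize}
\end{theorem}

Thus the answer is linear in $n$ and, up to a factor $2^{O(k)}$, factorial in $k$. In (ii), raising a single payoff drives the values of the random positions through at least $k!/3^k$ different orders, although none of these values ever decreases. The probabilities used in (ii) are built from doubly exponentially small numbers. Part (iii) shows that $k^{\Omega(k)}$ pieces occur without such numbers.

With a second parameter, the dependence on $n$ is no longer linear.

\begin{theorem}\label{t-many}
For fixed $k\ge1$ and $t\ge2$, the maximum of each of $\pcs(\cG)$, $\sit(\cG)$ and $\rnk(\cG)$ over parametrized BWR-games with at most $n$ positions is $\Theta(n^{k+t-1})$. The lower bound is attained by stopping games.
\end{theorem}

The same difference appears in the complexity of sensitivity analysis. The problem \textsc{Overtake} is the following: given a parametrized stopping game $\cG$ whose fixed payoffs lie in $[-1,1]$, and two positions $u,v$, decide whether $\mu_x(u)>\mu_x(v)$ for some $x\in[-1,1]^t$. We write $|\cG|$ for the binary length of the input, and ETH for the Exponential Time Hypothesis \cite{IPZ01}.

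\begin{theorem}\label{t-alg}
\begin{itemize}
\item[(i)] For $t=1$, \textsc{Overtake} can be solved in time $k!\,2^{O(k)}\poly(|\cG|)$. Under ETH, it cannot be solved in time $k^{o(k)}\poly(|\cG|)$, even with three terminals.
\item[(ii)] For $t=2$, it can be solved in time $|\cG|^{O(k+1)}$. Under ETH, it cannot be solved in time $f(k)|\cG|^{o(k)}$ for any function $f$.
\end{itemize}
\end{theorem}

So both kinds of guesses made in \cite{BEGM15} reflect the structure of parametrized games. The factor $k^{\Theta(k)}$ for the orders appears with one parameter, and the factor $n^{\Theta(k)}$ for the intervals appears with two. Our bounds concern all parameter values at once; they are not lower bounds for solving a single game.

\subsection{Main ideas of the proof}

For the upper bounds, we show that the ranking is determined by how the parameters and the values of the random positions compare with each other and with at most $2^{k+t}n$ constants. If $t=1$, then each value passes each constant at most once.

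The main work is the factorial lower bound. We let the random positions simulate a race of $k$ clocks, in which the earlier a clock expires, the larger the value of its position. The initial readings move along a line as $x$ varies. The speeds of the running clocks may depend on the \emph{set} of expired clocks. The difficulty is that $2^k$ speed vectors must serve nearly $k!$ orders, so the race has to forget the order in which earlier clocks expired.

We achieve this with three groups of clocks that take turns. In each step, the clocks of the first group almost tie, and the parameter selects the winner. The winning time passes the remaining information about the parameter, greatly magnified, to the second group. The third group, which has just competed, waits while the parameter range shrinks until its readings are almost constant. To first order, all readings then depend only on the set of expired clocks.

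A game can only produce speeds that are monotone in this set. A change of time scale removes this restriction, and Berkowitz's slice functions \cite{Ber82} keep the number of positions polynomial.

With two parameters, we move one up and the other down. Then a single random position can fold an interval onto itself many times, and we compose $k$ such folds. Finally, both constructions let the parameter enumerate the candidate solutions of a \textsc{Subset Sum} instance, which gives the lower bounds of Theorem~\ref{t-alg}.

\section{Preliminaries}

\subsection{Markov chains and value equations}

A situation $s$ defines a Markov chain with transition matrix $P_s$ and limiting matrix $P_s^*$. The rows of $P_s^*$ are supported on the absorbing (recurrent) classes. Let $\mu_x^s\in\RR^V$ be the vector of mean payoffs of $s$. It satisfies $\mu_x^s=P_s^*\mu_x^s$, and it is affine and nondecreasing in $x$. Hence $\mu_x(v)=\max_{s_W}\min_{s_B}\mu_x^s(v)$ is continuous, piecewise affine and nondecreasing in $x$.

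The values satisfy the standard \emph{value equations}
\begin{equation}\label{e-value}
\mu_x(v)=
\begin{cases}
\max_{(v,u)\in E}\mu_x(u), & v\in V_W,\\
\min_{(v,u)\in E}\mu_x(u), & v\in V_B,\\
\sum_u p(v,u)\mu_x(u), & v\in V_R,
\end{cases}
\end{equation}
and the moves of a uniformly optimal strategy stay inside ergodic classes. In a stopping game, $\mu_x$ is the only solution of \eqref{e-value} that agrees with the payoffs at the terminals; see \cite{Con92}.

\subsection{Rankings and optimal situations}

The first lemma extends the argument of \cite[Lemma~13]{BEGM15} to arbitrary rankings and any number of parameters.

\begin{lemma}\label{l-rank}
Let $X\neq\emptyset$ be the set of all parameter vectors with one given ranking. Then some situation is uniformly optimal at every $x\in X$. Consequently, $\pcs(\cG)\le\sit(\cG)\le\rnk(\cG)$.
\end{lemma}

\begin{proof}
For a class $U$ of the ranking and $x\in X$, let $\theta_U(x)$ be the common value on $U$. There are finitely many strategies, so we can choose $x^1,x^2,\ldots\in X$ with $\theta_U(x^j)\to\sup_X\theta_U$ and a strategy $s_W^U$ that is uniformly optimal at every $x^j$. Let $s_W$ agree with $s_W^U$ on $U$, for each $U$. Its moves stay inside the classes.

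Fix $x\in X$ and any $s_B$, and let $s=(s_W,s_B)$. By \eqref{e-value} we have $\mu_x\le P_s\mu_x$, and hence $\mu_x\le P_s^*\mu_x$. Let $C$ be an absorbing class of $s$. The chain cannot leave the subset of $C$ on which $\mu_x$ is largest, so $\mu_x$ is constant on $C$. Thus $C\subseteq U$ for some $U$, and $C$ is also an absorbing class of $(s_W^U,s_B)$.

If $C$ is a parametrized terminal, then its mean payoff is $\theta_U(x)$. Otherwise its mean payoff does not depend on the parameters. It is at least $\theta_U(x^j)$ for all $j$, and therefore at least $\theta_U(x)$. So $\mu_x^s\ge\mu_x$ on all absorbing classes, and
\[
\mu_x^s=P_s^*\mu_x^s\ge P_s^*\mu_x\ge\mu_x .
\]
Hence $s_W$ is uniformly optimal throughout $X$. The argument for \Min\ is symmetric. The inequality $\pcs(\cG)\le\sit(\cG)$ holds because each $\mu^s_x$ is affine in $x$.
\end{proof}

The set of parameters at which a situation is uniformly optimal is given by linear inequalities. So, for $t=1$, the number of maximal intervals on which $\mu_x$ is affine also lies between $\pcs(\cG)$ and $\sit(\cG)$.

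\subsection{Upper bounds on the number of rankings}

Let $Z=V_R\cup\{w_1,\dots,w_t\}$. For $S\subseteq Z$, turn the positions of $S$ into terminals with payoff $+\infty$, and those of $Z\setminus S$ into terminals with payoff $-\infty$. Let $c_S(v)\in\RR\cup\{\pm\infty\}$ be the max-min payoff from $v$ in this deterministic game. It does not depend on $x$, and it is nondecreasing in $S$. The following expression has the form of a Sugeno integral \cite{Sug74}; the minimum over the empty set is $+\infty$.

\begin{lemma}\label{l-formula}
For all $v$ and $x$,
\[
\mu_x(v)=\max_{S\subseteq Z}\ \min\Bigl\{c_S(v),\ \min_{z\in S}\mu_x(z)\Bigr\}.
\]
\end{lemma}

\begin{proof}
By \cite[Lemma~7(i)]{BEGM15}, no value changes if every random position is replaced by a terminal whose payoff is its value. Fix $\theta\in\RR$ and let $S_\theta=\{z\in Z:\mu_x(z)\ge\theta\}$. A play has payoff at least $\theta$ in the resulting BW-game if and only if it has payoff at least $\theta$ in the game defining $c_{S_\theta}$. So $\mu_x(v)\ge\theta$ if and only if $c_{S_\theta}(v)\ge\theta$. By monotonicity, this holds if and only if $c_S(v)\ge\theta$ for some $S\subseteq S_\theta$, that is, if and only if the right-hand side is at least $\theta$.
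\end{proof}

\begin{lemma}\label{l-upper}
Let $k\ge1$. If $t=1$, then $\rnk(\cG)\le n\,k!\,2^{O(k)}$. For any fixed $k$ and $t$, we have $\rnk(\cG)=O(n^{k+t-1})$.
\end{lemma}

\begin{proof}
There are at most $2^{k+t}n$ finite numbers $c_S(v)$. They divide $\RR$ into $q\le2^{k+t+1}n+1$ points and open intervals, which we call \emph{slots} and number from left to right. The \emph{slot vector} of $x$ lists the slots of the numbers $\mu_x(z)$, $z\in Z$. By Lemma~\ref{l-formula}, the ranking is determined by the slot vector and the weak order of these numbers. There are at most $2^{k+t}(k+t)!$ weak orders on $Z$.

If $t=1$, then each of the $k+1$ entries of the slot vector is nondecreasing in $x$. So at most $(k+1)q$ slot vectors occur, and the first claim follows.

In general, let $e$ be the vector with entries $1$ at $w_1,\dots,w_t$, entry $-1$ at one random position, and $0$ elsewhere. No two occurring slot vectors differ by a positive multiple of $e$, since no value decreases when all parameters increase. The grid $\{1,\dots,q\}^Z$ splits into at most $(t+1)q^{k+t-1}$ progressions with difference $e$, because each maximal progression starts on one of $t+1$ faces. The second claim follows.
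\end{proof}

\subsection{Building blocks for the lower bounds}

Call $x$ and $x'$ \emph{separated} if some white position has exactly two moves, to $u$ and $v$, with $\mu_x(u)>\mu_x(v)$ and $\mu_{x'}(u)<\mu_{x'}(v)$. We say that such a position \emph{compares} $u$ and $v$.

\begin{lemma}\label{l-sep}
If $X$ is a finite set of pairwise separated parameter vectors, then $\pcs(\cG)\ge|X|$.
\end{lemma}

\begin{proof}
Take affine maps as in the definition of $\pcs(\cG)$. Each $x\in X$ has a neighborhood in which all strict inequalities between its values persist. This neighborhood is covered by the finitely many closed sets on which the value vector equals one of the maps. So some map $\Lambda^x$ equals the value vector on a nonempty open subset of it.

Suppose that $\Lambda^x=\Lambda^{x'}=\Lambda$, where $x$ and $x'$ are separated by a position $m$ comparing $u$ and $v$. Then the coordinates of $\Lambda$ satisfy $\Lambda_m=\Lambda_u$ on one open set and $\Lambda_m=\Lambda_v$ on another. Hence $\Lambda_u=\Lambda_v$ everywhere, whereas $\Lambda_u>\Lambda_v$ on the first set.
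\end{proof}

Negative coefficients can be simulated by small changes in probabilities, much as costs are encoded in \cite{EKVY08}.

\begin{lemma}\label{l-mix}
Let $Q$ be a set of positions containing a terminal with payoff $0$, and let $\bar\mu(x)$ be the average of $\mu_x$ over $Q$. Given rational linear combinations $f_1,\dots,f_h$ of the functions $\mu_x(v)$, $v\in Q$, one can compute in polynomial time a rational $\kappa>0$ and probability distributions $q_1,\dots,q_h$ on $Q$ such that
\[
\sum_{v\in Q}q_a(v)\mu_x(v)=\bar\mu(x)+\kappa f_a(x)\qquad(a=1,\dots,h).
\]
\end{lemma}

\begin{proof}
Adjust the coefficient of the zero terminal so that the coefficients of each $f_a$ sum to zero. Add $\kappa$ times these coefficients to the uniform distribution, with $\kappa$ small enough to keep all entries positive.
\end{proof}

Finally, for an integer $N\ge1$ and $d=1,\dots,N$, let $I_d=\bigl(\frac{d-1}N,\frac dN\bigr)$ and
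\[
\phi_d(\zeta)=\min\Bigl\{\max\Bigl\{\zeta,\frac{d-1}N\Bigr\},\frac dN\Bigr\}-\frac{d-1}N,
\qquad
\omega=N\sum_{d=1}^N(-1)^{d-1}\phi_d .
\]
On $[0,1]$ we have $\sum_d\phi_d(\zeta)=\zeta$. The \emph{sawtooth} $\omega$ maps each $I_d$ affinely onto $(0,1)$.

\section{Games with one parameter}

\subsection{Description of the race}

Let $K=\{1,\dots,k\}$. A \emph{rate system} assigns to every proper subset $S$ of $K$ a rational vector $\rho^S\in\RR^K$ that is zero on $S$ and positive on $K\setminus S$. For an order $\pi=(i_1,\dots,i_k)$ of $K$, write $S_j=\{i_1,\dots,i_j\}$, with $S_0=\emptyset$, and
\[
\cone(\pi)=\Bigl\{\sum_{j=1}^k g_j\rho^{S_{j-1}}\ :\ g_1,\dots,g_k>0\Bigr\}.
\]
Think of $k$ clocks counting down from initial readings $B\in\RR^K$. Clock $a$ runs at speed $\rho^S(a)$ while $S$ is the set of expired clocks. Then $B\in\cone(\pi)$ means that the clocks expire in the order $\pi$, with waiting times $g_1,\dots,g_k$. This is a deterministic version of the load-sharing model of reliability theory \cite{Ros84}. We want a segment that meets many of the $k!$ cones.

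A family of rate systems, indexed by $k$, is \emph{succinct} if for all $a\in K$ and $1\le\ell<k$ we can write
\begin{equation}\label{e-succ}
\rho^S(a)=\gamma_0+\sum_{j\ge1}\gamma_jh_j(S)\qquad\text{whenever }|S|=\ell,\ a\notin S.
\end{equation}
Here $\gamma_0>0$ and $\gamma_j\ge0$ are rational, and the $h_j$ are $\poly(k)$ Boolean functions with circuits of size $\poly(k)$. All of these may depend on $a$ and $\ell$.

\subsection{A segment meeting $(k/2)!$ cones}

We begin with a construction that uses only small integers. Its polynomials are the ones familiar from Gale's evenness condition for cyclic polytopes \cite{Gal63}. Let $k$ be even, and divide $K$ into the \emph{pairs} $\{i,i+1\}$ with $i$ odd. Call an order \emph{paired} if every odd $i$ is immediately followed by $i+1$. There are $(k/2)!$ paired orders.

\begin{lemma}\label{l-pairs}
There is an integral rate system, whose entries are computable in time $\poly(k)$, such that the open segment from $(1,\dots,1)$ to $(1,2,\dots,k)$ meets the cone of every paired order, at a point with all $g_j\ge(4k^3)^{-k}$. This family is succinct.
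\end{lemma}

\begin{proof}
For a union $T$ of pairs, let $d_T(a)=\prod_{l\in T}(a-l)$. This is zero on $T$ and positive on $K\setminus T$. For $T\ne K$ and odd $i\notin T$, put
\[
\rho^T(a)=d_T(a)\,a(2k+1-a),\qquad
\rho^{T\cup\{i\}}(a)=d_T(a)\,(a-i)^2(k+1-a).
\]
For every other set $S$, let $\rho^S$ be $1$ on $K\setminus S$. Expanding $\rho^S(a)-1$ in binary gives \eqref{e-succ}.

Comparing coefficients of powers of $a$, we obtain the identity
\begin{multline*}
(\alpha+k\beta)\,a(2k+1-a)+\beta\,(a-i)^2(k+1-a)\\
+(a-i)(a-i-1)(\alpha+\beta a)=\alpha'+\beta'a,
\end{multline*}
where
\[
\alpha'=i(i+1)\alpha+i^2(k+1)\beta,\qquad \beta'=(k-i)\bigl(2\alpha+(2k+1)\beta\bigr).
\]
If $\alpha,\beta$ are positive integers and $1\le i<k$, then so are $\alpha',\beta'$, and $\alpha'+\beta'\le4k^3(\alpha+\beta)$. Multiplying by $d_T(a)$ gives
\[
d_T(a)(\alpha'+\beta'a)=(\alpha+k\beta)\rho^T(a)+\beta\rho^{T\cup\{i\}}(a)+d_{T\cup\{i,i+1\}}(a)(\alpha+\beta a).
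\]
Apply this to the pairs of a paired order $\pi$ from last to first, starting with $\alpha=\beta=1$. Since $d_K=0$ on $K$ and $d_\emptyset=1$, we end with a vector $(\alpha+\beta a)_{a\in K}\in\cone(\pi)$ for which $\alpha$, $\beta$ and all $g_j$ are positive integers. Dividing by $\alpha+\beta\le2(4k^3)^{k/2}$ gives the required point.
\end{proof}

\subsection{A segment meeting $k!/3^k$ cones}

In Lemma~\ref{l-pairs}, only every second step offers a choice. We now obtain a choice in every step. For an integer $j$, let $K_j=\{a\in K: a\equiv j\pmod 3\}$. Call an order \emph{rotating} if $i_j\in K_j$ for all $j$. The number of rotating orders is $|K_1|!\,|K_2|!\,|K_3|!\ge k!/3^k$.

\begin{lemma}\label{l-rot}
There is a succinct family of rate systems in which one open segment with rational endpoints meets the cones of all rotating orders.
\end{lemma}

\begin{proof}
Let $\eta>0$ be a small rational number, and put $\eps_j=\eta^{2^{k+1-j}}$ for $j=1,\dots,k+1$, so that $\eps_j=\eps_{j+1}^2$. In this proof $k$ is fixed, and $O(\cdot)$ refers to $\eta\to0$. For $S\subseteq K$ and $a\in K$, define
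\[
b_S(a)=\prod_{i\in S\cap K_a}(a-i)^2,\qquad L_S(a)=a+2\sum_{i\in K\setminus S}i .
\]
Define scale factors by $c_1(a)=1$ and
\[
c_{j+1}(a)=
\begin{cases}
\eps_jc_j(a), & a\in K_j\cup K_{j+1},\\
c_j(a), & a\in K_{j+2}.
\end{cases}
\]
For $|S|=j-1<k$, let
\begin{equation}\label{e-rates}
\rho^S(a)=c_j(a)b_S(a)\cdot
\begin{cases}
L_S(a)-\eps_ja^2, & a\in K_j,\\
1-\eps_jL_S(a), & a\in K_{j+1},\\
\eps_j, & a\in K_{j+2}.
\end{cases}
\end{equation}
Since $b_S$ vanishes exactly on $S$, this is a rate system for small $\eta$.

Fix a rotating order $\pi$. Put $\sigma_{k+1}=0$ and, for $j=k,\dots,1$,
\[
\tau_j=2i_j-\eps_{j+1}\sigma_{j+1},\qquad \sigma_j=\tau_jL_{S_{j-1}}(i_j)-i_j^2 .
\]
All these numbers are $O(1)$. Let $B_1(a)=L_\emptyset(a)+\eps_1\sigma_1$ for $a\in K_1$, and $B_1(a)=1$ otherwise. The vector $B_1$ depends on $\pi$ only through the scalar $\sigma_1$. So the vectors $B_1$ of all rotating orders lie on one open segment with rational endpoints, and it suffices to show that $B_1\in\cone(\pi)$.

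For $j=1,\dots,k$, define
\[
g_j=\frac{B_j(i_j)}{\rho^{S_{j-1}}(i_j)},\qquad B_{j+1}=B_j-g_j\rho^{S_{j-1}} .
\]
Then $B_{j+1}$ vanishes on $S_j$. In particular, $B_{k+1}=0$ and $B_1=\sum_jg_j\rho^{S_{j-1}}$. We must show that all $g_j$ are positive. We claim that, for $S=S_{j-1}$ and $a\notin S$,
\begin{equation}\label{e-inv}
\frac{B_j(a)}{c_j(a)b_S(a)}=
\begin{cases}
L_S(a)+\eps_j\sigma_j+O(\eps_j^2), & a\in K_j,\\
1+O(\eps_j^2), & a\in K_{j+1},\\
1+O(\eps_j), & a\in K_{j+2}.
\end{cases}
\end{equation}
This holds for $j=1$. Assume it for $j$, and write $i=i_j\in K_j$. Then
\begin{equation}\label{e-gap}
g_j=\frac{L_S(i)+\eps_j\sigma_j+O(\eps_j^2)}{L_S(i)-\eps_ji^2}=1+\eps_j\tau_j+O(\eps_j^2).
\end{equation}
For $a\notin S_j$, we compute $\Delta=B_{j+1}(a)/(c_j(a)b_S(a))$ from \eqref{e-rates}--\eqref{e-gap}.

\smallskip\noindent\emph{Case 1: $a\in K_j$.} Using $L_S(a)-L_S(i)=a-i$, we get
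\begin{align*}
\Delta&=\eps_j\bigl(\sigma_j+a^2-\tau_jL_S(a)\bigr)+O(\eps_j^2)\\
&=\eps_j(a-i)(a+i-\tau_j)+O(\eps_j^2)
=\eps_j(a-i)^2\bigl(1+O(\eps_{j+1})\bigr).
\end{align*}
Here $c_{j+1}(a)=\eps_jc_j(a)$ and $b_{S_j}(a)=(a-i)^2b_S(a)$. As $K_j=K_{j+3}$, this is the third line of \eqref{e-inv} for $j+1$.

\smallskip\noindent\emph{Case 2: $a\in K_{j+1}$.} Using $L_{S_j}(a)=L_S(a)-2i$ and $\eps_j=\eps_{j+1}^2$, we get
\[
\Delta=\eps_j\bigl(L_S(a)-\tau_j+O(\eps_j)\bigr)
=\eps_j\bigl(L_{S_j}(a)+\eps_{j+1}\sigma_{j+1}+O(\eps_{j+1}^2)\bigr).
\]
Here $c_{j+1}(a)=\eps_jc_j(a)$ and $b_{S_j}(a)=b_S(a)$, so this is the first line for $j+1$.

\smallskip\noindent\emph{Case 3: $a\in K_{j+2}$.} Then $\Delta=1+O(\eps_j)=1+O(\eps_{j+1}^2)$. Here $c_{j+1}(a)=c_j(a)$ and $b_{S_j}(a)=b_S(a)$, so this is the second line for $j+1$.

\smallskip
This proves \eqref{e-inv}, and hence \eqref{e-gap}, for all $j$. There are finitely many rotating orders, so for small enough $\eta$ all their numbers $g_j$ are positive.

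It remains to check succinctness. For fixed $a$ and $j$, and $a\notin S$, the rate \eqref{e-rates} is a positive constant times $F(S)-\eps_jF'(S)$. Here $F(S)\ge1$ and $F'(S)\ge0$ are integers, independent of $\eta$ and computable in time $\poly(k)$. Let $H$ be the maximum of $F'$. Then
\[
F-\eps_jF'=(1-\eps_jH)+(F-1)+\eps_j(H-F').
\]
For small $\eta$ the first term is positive. Expanding $F-1$ and $H-F'$ in binary gives \eqref{e-succ}.
\end{proof}

A \emph{derived subdivision} of a simplex is defined like the barycentric one, with an arbitrary relative interior point of each face in place of its barycenter. For a $(k-1)$-simplex it has $k!$ maximal simplices. In the barycentric case they are cut out by $\binom k2$ hyperplanes, so a line meets the interiors of at most $\binom k2+1$ of them. Scaling the vectors $\rho^S$ and $B_1$ above to have coordinate sum $1$, we obtain the following.

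\begin{corollary}
The $(k-1)$-simplex has a derived subdivision in which one line meets the interiors of at least $k!/3^k$ maximal simplices.
\end{corollary}

\subsection{From races to games}

For a Boolean function $h$ on subsets of $K$ and $1\le\ell<k$, the \emph{$\ell$-th slice} of $h$ equals $0$ if $|S|<\ell$, equals $h(S)$ if $|S|=\ell$, and equals $1$ if $|S|>\ell$. Berkowitz \cite{Ber82} showed that a circuit for $h$ can be converted in polynomial time into a circuit for the slice that has only AND and OR gates. (Move all negations to the inputs, and replace each negated input by the test that at least $\ell$ of the other inputs are $1$. Then correct the output for $|S|\ne\ell$ by two threshold tests.)

\begin{lemma}\label{l-mono}
For a succinct rate system there are positive rationals $\lambda_0=1,\lambda_1,\dots,\lambda_{k-1}$, a list of $\poly(k)$ nonconstant monotone Boolean functions $f$ with AND/OR circuits of size $\poly(k)$, and rational weights $\beta_{af}\ge0$, such that
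\begin{equation}\label{e-mono}
\rho^\emptyset(a)+\sum_f\beta_{af}f(S)=\lambda_{|S|}\,\rho^S(a)\qquad\text{whenever }a\notin S.
\end{equation}
\end{lemma}

\begin{proof}
We proceed in stages $\ell=1,\dots,k-1$, adding only $\ell$-th slices in stage $\ell$. Before this stage, the left-hand side of \eqref{e-mono} is a positive constant $W_a$ on all sets of size $\ell$. Take the representations \eqref{e-succ}, and let $\lambda_\ell$ be the least number with $\lambda_\ell\gamma_0\ge W_a$ for every $a$. For each $a$, add the $\ell$-th slice of the constant $1$ with weight $\lambda_\ell\gamma_0-W_a$, and the $\ell$-th slice of each $h_j$ with weight $\lambda_\ell\gamma_j$. This gives \eqref{e-mono} for $|S|=\ell$ and changes nothing for smaller sets.
\end{proof}

\begin{lemma}\label{l-game}
Consider a succinct rate system and a segment $B^\sigma=(1-\sigma)B^0+\sigma B^1$, $0<\sigma<1$, with rational endpoints, that meets $M$ cones. For every $N\ge1$ there is a stopping game with one parameter, random positions $1,\dots,k$, and $2N+\poly(k)$ positions in all, such that $\pcs(\cG)\ge NM$.

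Moreover, there is a $\kappa>0$ such that, if $x\in[0,1]$ and $B^{\omega(x)}=\sum_jg_j\rho^{S_{j-1}}\in\cone(\pi)$, then
\begin{equation}\label{e-diff}
\mu_x(i_{j-1})-\mu_x(i_j)=\kappa g_j/\lambda_{j-1}\qquad(j=2,\dots,k).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ consist of the parametrized terminal $w$, terminals with payoffs $0,\frac1N,\dots,1$, and white positions comparing $w$ with the terminals $\frac dN$, $0<d<N$. On $[0,1]$, the values of these positions span all continuous functions that are affine on each $I_d$. By Lemma~\ref{l-mix}, there are $\kappa>0$ and distributions $q_a$ on $Q$ with
\[
\sum_{v\in Q}q_a(v)\mu_x(v)=\bar\mu(x)-\kappa\,\frac{B^{\omega(x)}(a)}{\rho^\emptyset(a)}\qquad(a\in K,\ 0\le x\le1).
\]

Turn the circuit of each function $f$ of Lemma~\ref{l-mono} into a part of the game. OR gates become white positions and AND gates black positions, with moves to their arguments. Input $a$ is the random position $a$. If the random positions are assigned numbers $y_a$, then \eqref{e-value} assigns to the output gate a number that exceeds $\theta$ exactly when $f(Y_\theta)=1$, where $Y_\theta=\{l\in K:y_l>\theta\}$. Add a white position $m_{af}$ with moves to $a$ and to this gate. It is assigned the number
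\[
y_a+\int_{y_a}^\infty f(Y_\theta)\,d\theta .
\]
From the random position $a$, move to $v\in Q$ with weight $\rho^\emptyset(a)q_a(v)$ and to $m_{af}$ with weight $\beta_{af}$; the probabilities are proportional to these weights. Finally, for every two random positions, add a white position comparing them.

The deterministic non-terminal positions induce an acyclic digraph. Every random position enters $Q$ with positive probability, and from $Q$ a terminal is reached in at most one move. So the game is stopping. Its values at the random positions are therefore the unique solution $y$ of the value equations, which for $x\in[0,1]$ read
\begin{equation}\label{e-race}
\rho^\emptyset(a)\bigl(\bar\mu(x)-y_a\bigr)+\int_{y_a}^\infty\sum_f\beta_{af}f(Y_\theta)\,d\theta=\kappa B^{\omega(x)}(a)\qquad(a\in K).
\end{equation}

Suppose that $B^{\omega(x)}=\sum_jg_j\rho^{S_{j-1}}\in\cone(\pi)$. Put $\theta_0=\bar\mu(x)$, $\theta_j=\theta_{j-1}-\kappa g_j/\lambda_{j-1}$ and $y_{i_j}=\theta_j$. Then $Y_\theta=S_{l-1}$ for $\theta_l\le\theta<\theta_{l-1}$, and $f(Y_\theta)=0$ for $\theta\ge\theta_0$. By \eqref{e-mono}, the left-hand side of \eqref{e-race} for $a=i_j$ equals
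\[
\sum_{l=1}^j(\theta_{l-1}-\theta_l)\lambda_{l-1}\rho^{S_{l-1}}(a)
=\kappa\sum_{l=1}^jg_l\rho^{S_{l-1}}(a)=\kappa B^{\omega(x)}(a),
\]
because $\rho^{S_{l-1}}(a)=0$ for $l>j$. So $y$ is the solution, and \eqref{e-diff} follows.

For each of the $N$ intervals $I_d$ and each of the $M$ cones, choose $x\in I_d$ with $B^{\omega(x)}$ in that cone. Points from different intervals are separated by a position of $Q$. Points from different cones are separated by a position comparing two random positions, by \eqref{e-diff}. Lemma~\ref{l-sep} now gives $\pcs(\cG)\ge NM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-one}]
Part (i) is contained in Lemma~\ref{l-upper}. For (ii), apply Lemma~\ref{l-game} to the rate system of Lemma~\ref{l-rot}, with $N=\lceil n/3\rceil$. The game has at most $n$ positions if $c$ is large enough.

For (iii), use Lemma~\ref{l-pairs} and $N=1$. In \eqref{e-succ} we then have $\gamma_0=1$, and the other $\gamma_j$ are integers with $\poly(k)$ bits. So the numbers in Lemma~\ref{l-mono} are integers that gain $\poly(k)$ bits in each stage, and the whole construction takes time $\poly(k)$.
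\end{proof}

\begin{remark}
All breakpoints can be made visible in the value of a single position, at the price of one more random position. Let it move to all old positions, with a probability vector that is not orthogonal to any of the finitely many jumps of the derivative of $\mu_x$.
\end{remark}

\begin{remark}
The denominators in Theorem~\ref{t-one}(iii) cannot be bounded. Consider a stopping game with payoffs $0$, $1$ and $x$, whose probabilities have common denominator $D$. By Cramer's rule and Hadamard's inequality, every $\mu_x^s(v)$ has the form $(a+bx)/\Delta$ with integers $0\le a,b\le\Delta\le(2D)^k$. Each breakpoint is a crossing of two such functions, so there are at most $(2D)^{O(k)}$ pieces.
\end{remark}

\begin{remark}
We have not determined the base of the factor $2^{O(k)}$ between parts (i) and (ii) of Theorem~\ref{t-one}. Nor do we know whether $k!/2^{O(k)}$ pieces are possible with polynomial bit size, or $k^{\Omega(k)}$ pieces with only one player and three terminals.
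\end{remark}

\section{Games with several parameters}\label{s-many}

Composing sawtooth functions is a standard way to produce many linear pieces; see, e.g., \cite{Tel16}. A game cannot negate a value, and carrying both a function and its negative would take two random positions for each sawtooth. To obtain the exact exponent we use only one, and keep the negative as a combination of deterministic positions.

Let $t\ge2$ and $X=\{x\in\RR^t:0\le x_1\le1,\ x_1+\dots+x_t=0\}$. We write $\omega^j$ for the $j$-th iterate of $\omega$.

\begin{lemma}\label{l-fold}
For all $k,N\ge1$, one can construct in time $\poly(k,t,N)$ a stopping game with $O(t+kN)$ positions, random positions $u_1,\dots,u_k$ and fixed payoffs in $[-1,1]$, together with positive integers $M_0,\dots,M_k$, such that the following holds. Put $u_0=w_1$ and $\zeta_j(x)=M_j\mu_x(u_j)$. Then, for $0\le j\le k$ and $1\le d\le N$:
\begin{itemize}
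\item[(i)] $\zeta_j(x)=\omega^j(x_1)$ for all $x\in X$;
\item[(ii)] a white position compares $u_j$ with a terminal of payoff $\frac{d-1}{NM_j}$;
\item[(iii)] a position $v_{jd}$ satisfies $N\phi_d(\zeta_j(x))=NM_j\,\mu_x(v_{jd})-(d-1)$ for all $x\in\RR^t$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $w_1,\dots,w_t$, a terminal with payoff $-1$, and $M_0=1$. Once $u_j$ and $M_j$ are defined, add terminals with payoffs $\frac d{NM_j}$, $0\le d\le N$, and the white positions of (ii). Let $v_{jd}$ be a black position with moves to the $d$-th of these white positions and to the terminal $\frac d{NM_j}$. This gives (iii).

Call a function \emph{available} if on $X$ it is a nonnegative integer combination of the values of deterministic positions built so far. By (iii), and using the terminal $-1$, each $N\phi_d(\zeta_j)$ is available. We maintain (i), and also that $-\zeta_j$ is available. Both hold for $j=0$, since $-x_1=x_2+\dots+x_t$ on $X$. If they hold for $j<k$, then $\zeta_j\in[0,1]$ on $X$, and so
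\begin{align*}
\omega(\zeta_j)&=2\sum_{d\text{ odd}}N\phi_d(\zeta_j)+N(-\zeta_j),\\
-\omega(\zeta_j)&=2\sum_{d\text{ even}}N\phi_d(\zeta_j)+N(-\zeta_j).
\end{align*}
Thus both functions are available. Let $M_{j+1}$ be the sum of the coefficients in the combination for $\omega(\zeta_j)$. Use these coefficients, divided by $M_{j+1}$, as the probabilities at a new random position $u_{j+1}$. Then $\zeta_{j+1}=\omega(\zeta_j)$ on $X$, and $-\zeta_{j+1}$ is available.

Apart from the loops at the terminals, the digraph is acyclic, so the game is stopping. By induction, both coefficient sums at level $j$ are at most $t(5N^2)^j$, which gives the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-many}]
The upper bound follows from Lemmas~\ref{l-rank} and~\ref{l-upper}. For the lower bound, take the game of Lemma~\ref{l-fold}, and add white positions comparing each of $w_2,\dots,w_{t-1}$ with each terminal $\frac dN$. For fixed $k$ and $t$, the game has $O(N)$ positions.

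Since $\omega$ maps every $I_d$ onto $(0,1)$, for all $d_0,\dots,d_k$ there is an $x_1$ with $\omega^j(x_1)\in I_{d_j}$ for $j=0,\dots,k$. Independently, place each of $x_2,\dots,x_{t-1}$ in any of the intervals $I_d$, and choose $x_t$ so that $x\in X$. This gives $N^{k+1}N^{t-2}$ parameter vectors. They are pairwise separated, by Lemma~\ref{l-fold}(i),(ii) and the added positions. Lemma~\ref{l-sep} completes the proof.
\end{proof}

\section{The complexity of \textsc{Overtake}}

\subsection{Description of the algorithm}

The fixed payoffs divide $[-1,1]$ into at most $n+1$ closed intervals. A \emph{box} in $[-1,1]^Z$ is a product of such intervals. A \emph{region} is the part of a box in which the coordinates are weakly sorted in a prescribed order.

\begin{lemma}\label{l-alg}
\textsc{Overtake} can be solved in time $(n+1)^{k+t}(k+t)!\poly(|\cG|)$. For $t=1$, it can be solved in time $k!\,2^{O(k)}\poly(|\cG|)$.
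\end{lemma}

\begin{proof}
In a stopping game, the deterministic non-terminal positions induce an acyclic digraph. Fix a region, and assign a point $y$ of it to the positions of $Z$. The region decides all comparisons among the coordinates of $y$ and the fixed payoffs. Processing the acyclic digraph by \eqref{e-value}, we thus express every deterministic position as one coordinate or one constant, valid on the whole region. The equations of the random positions become linear. By uniqueness, their solutions in the region are exactly the vectors $\mu_x|_Z$ that lie in it. One linear program finds whether there is such a vector, and maximizes $\mu_x(u)-\mu_x(v)$ over them. Trying all regions gives the first bound.

Let $t=1$. We visit only boxes close to a monotone curve whose starting point is known. Add a second parametrized terminal $w'$ with payoff $\xi$. For each fixed terminal, redirect the arcs entering it from other positions to a new black position, which chooses between that terminal and $w'$. For $\xi=1$, the original values are unchanged. For $x=\xi=-1$, all random positions have value $-1$.

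Move $(x,\xi)$ along two segments, from $(-1,-1)$ to $(-1,1)$ and then to $(1,1)$. The parameters and the values of the random positions trace a continuous curve in $[-1,1]^{k+2}$, along which no coordinate decreases. As in Lemma~\ref{l-upper}, the position of the coordinates relative to the fixed payoffs changes $O((k+2)n)$ times. Each such relative position is compatible with at most $2^{k+2}$ boxes, so the curve meets $2^{O(k)}n$ boxes.

The intersection graph of these boxes is connected, and each box intersects at most $3^{k+2}$ boxes. Whether the curve meets a given box is decided by $2(k+2)!$ linear programs, one for each region and segment. So a graph search from the box containing $(-1,\dots,-1)$ finds all boxes met by the curve. In each of their regions we maximize the difference of the values of $u$ and $v$ subject to $\xi=1$.
\end{proof}

\subsection{Lower bounds}

An instance of \textsc{Subset Sum} of \emph{order} $\ell$ consists of $\ell$ integers and a target $T$, each with $O(\ell)$ bits. It asks whether some subset has sum $T$. Under ETH, there is a $\delta_0>0$ such that this cannot be decided in time $O(2^{\delta_0\ell})$. This follows from the sparsification lemma \cite{IPZ01} and the textbook reduction from \textsc{3-Sat}.

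Lower bounds of the form $k^{\Omega(k)}$ under ETH were developed in \cite{LMS18}. Our passage from \textsc{Subset Sum} to weights of permutations is in the spirit of \cite{Soc16}.

\begin{lemma}\label{l-test}
Consider a stopping game with terminals $0$ and $1$, and let $f_1,\dots,f_h$ be rational linear combinations of the values of its positions. In polynomial time one can add $h+1$ random positions and one black position, so that two new positions satisfy $\mu_x(u)>\mu_x(v)$ if and only if $f_1(x),\dots,f_h(x)$ are all positive.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l-mix} with $Q=V$. Add random positions with values $\bar\mu+\kappa f_a$, a black position $u$ with moves to all of them, and a random position $v$ with value $\bar\mu$. No arc leads from an old position to a new one. So the old values are unchanged and the game is still stopping.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-alg}]
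The upper bounds are given by Lemma~\ref{l-alg}. For the lower bounds, take an instance of \textsc{Subset Sum} of order $\ell$.

(i) Let $m$ be the least power of two with $m\log_2m\ge\ell$, so that $m\log_2 m=O(\ell)$. After padding with zeros, divide the integers into $m$ blocks of size $\log_2m$. Let $A_j(1),\dots,A_j(m)$ be the subset sums of block $j$. We must choose one index for each block so that the chosen sums add up to $T$. Every sequence of indices is a rearrangement of a nondecreasing sequence $d_1\le\dots\le d_m$, and there are fewer than $4^m$ of the latter. For each of them, put $a_{ji}=A_j(d_i)$ and ask whether
\begin{equation}\label{e-perm}
\sum_{j=1}^ma_{j,\pi(j)}=T\quad\text{for some permutation $\pi$ of }\{1,\dots,m\}.
\end{equation}
We reduce \eqref{e-perm} in polynomial time to \textsc{Overtake} with three terminals and $5m+2$ random positions. An algorithm with running time $k^{o(k)}\poly(|\cG|)$ would then solve \textsc{Subset Sum} in time $4^m2^{o(m\log m)}=2^{o(\ell)}$, contradicting ETH.

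Take the game of Theorem~\ref{t-one}(iii) with $2m$ random positions. Let $y_1,\dots,y_m$ be the values of those with odd labels. By Lemma~\ref{l-pairs} and \eqref{e-diff}, we can compute in polynomial time a rational $\delta\in(0,\frac12)$ such that every strict order of $y_1,\dots,y_m$ occurs, at some $x\in[0,1]$, with all differences greater than $2\delta$.

A sorting network of white and black positions yields positions whose values $z_1\ge\dots\ge z_m$ are the $y_i$ in sorted order. Using the terminals $0$ and $1$, add $2m$ random positions with values $y_i/2$ and $z_j/2+\delta$. Add white positions for the two maxima in
\[
e_{ji}=\frac1\delta\Bigl(\max\Bigl\{\frac{y_i}2,\frac{z_j}2+\delta\Bigr\}-\frac12\max\{y_i,z_j\}\Bigr),
\]
and put $e_{m+1,i}=0$. For $j\le m$, we have $e_{ji}=1$ if $y_i\le z_j$, and $e_{ji}=0$ if $y_i\ge z_j+2\delta$. Let $W=\sum_{j,i}a_{ji}(e_{ji}-e_{j+1,i})$, and apply Lemma~\ref{l-test} to the $m+1$ conditions
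\[
z_j-z_{j+1}-2\delta>0\quad(1\le j<m),\qquad 1+W-T>0,\qquad 1-W+T>0 .
\]
If the first $m-1$ conditions hold at some $x$, then $e_{ji}-e_{j+1,i}$ is $1$ when $y_i=z_j$ and $0$ otherwise. In that case $W$ is the integer $\sum_ja_{j,\pi(j)}$, where $y_{\pi(j)}=z_j$. Every permutation arises in this way. So all the conditions hold at some $x\in[-1,1]$ if and only if \eqref{e-perm} is true. The number of random positions is $2m+2m+(m+2)$.

(ii) Fix an integer $h$. After padding, divide the integers into $h$ blocks with $m=2^{\lceil\ell/h\rceil}$ subset sums $A_j(1),\dots,A_j(m)$ each. Take the game of Lemma~\ref{l-fold} with $t=2$, $N=3m$ and $h$ random positions. It contains terminals $0$ and $1$.

Define continuous functions $U,F_1,\dots,F_h$ on $\RR$, affine on each $I_d$ and constant on each side of $[0,1]$, as follows. The function $U$ is $1$ at the points $\frac{3d-2}N$, $1\le d\le m$, and $0$ at all other multiples of $\frac1N$. The function $F_j$ equals $A_j(d)$ on $\bigl[\frac{3d-3}N,\frac{3d-1}N\bigr]$, and $F_j(1)=0$. These functions are linear combinations of $1,\phi_1,\dots,\phi_N$. By Lemma~\ref{l-fold}(iii), we may therefore apply Lemma~\ref{l-test} to the $h+2$ conditions
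\[
U(\zeta_j)>0\quad(1\le j\le h),\qquad -1<\sum_{j=1}^hF_j(\zeta_j)-T<1 .
\]
If $U(\zeta_j)>0$, then $F_j(\zeta_j)$ is a subset sum of block $j$. So if all the conditions hold at some $x$, the instance has a solution. Conversely, suppose that $\sum_jA_j(d_j)=T$. Choose $x_1\in(0,1)$ with $\omega^j(x_1)\in I_{3d_j-2}$ for $j=1,\dots,h$, and let $x_2=-x_1$. By Lemma~\ref{l-fold}(i), all the conditions hold.

The resulting game has $k=2h+3$ random positions. For fixed $h$, it is constructed in time $O((m\ell)^{c'})$, where $c'$ is an absolute constant. Suppose that \textsc{Overtake} can be solved in time $f(k)|\cG|^{e(k)}$, where $1\le e(k)=o(k)$. Then, for every fixed $h$, \textsc{Subset Sum} can be solved in time $2^{c'e(2h+3)\ell/h}\poly(\ell)$. For large $h$ this is $O(2^{\delta_0\ell})$, contradicting ETH.
\end{proof}

\end{document}
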